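# Inference of universal automata from $s^{\Theta(\log\log n)}$ equivalence queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Fernau and Kasprzik infer an $n$-state universal automaton over an alphabet $\Sigma$ from membership queries and $|\Sigma|n^3$ equivalence queries. We show that $\min\{n,(2s)^{\log\log n+O(1)}\}$ equivalence queries suffice, where $s$ is the size of a smallest non-deterministic automaton for the target. The learner runs in polynomial time, is told neither $s$ nor $n$, and only submits universal automata with at most $n$ states. Among bounds that do not depend on the alphabet, the exponent $\log\log n$ is optimal up to a constant factor. This holds for every learner that asks polynomially many membership queries, even a randomized one with unlimited computing power and arbitrary hypotheses.

## 1. Introduction

### Grammatical Inference

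An algorithm for Grammatical Inference has to recover a formal language from partial information about it. For regular languages, the usual method is to refine a partition of the set of all words, and the usual analysis charges each wrong conjecture to a new class of that partition. We show that this analysis is far too pessimistic when the target has a small non-deterministic automaton (NFA).

### Learning Models

We work with the *minimally adequate teacher* (MAT) of Angluin (1987). In a *membership query* (MQ), the learner asks whether a word belongs to the target language $L\subseteq\Sigma^*$. In an *equivalence query* (EQ), it submits a hypothesis. The teacher either accepts the hypothesis, which ends the process, or returns an arbitrary word on which it is wrong. Throughout, $m$ is the length of the longest counterexample, and logarithms are binary unless a base is shown.

### Learning Objects

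The *universal automaton* (UA) of $L$ is a canonical NFA whose states are the maximal pairs of languages $X,Y$ with $XY\subseteq L$; see Lombardy and Sakarovitch (2008). We write $n$ for its number of states. We write $d$ and $s$ for the numbers of states of the minimal deterministic automaton (DFA) and of a smallest NFA for $L$. Then $s\le d\le n$.

### Motivation and Results

The main theorem of Björklund et al. (2016, Theorem 33) states that the UA can be inferred with $\max\{1,|\Sigma|n^3\}$ EQs. For short counterexamples, they estimate the number of MQs by $O(n^{12})$.

Learners with other kinds of hypotheses need fewer EQs, so they are the ones to compare with. Those of Angluin (1987) and of Rivest and Schapire (1993) ask at most $d$. Over a fixed alphabet, Balcázar et al. (1994) reduce this to $O(d/\log d)$. Learners for multiplicity automata ask at most $\rho+1$, where $\rho$ is the rank of the Hankel matrix of $L$ (Beimel et al., 2000; Bisht et al., 2006). Both $d$ and $\rho$ are at most $\min\{n,2^s\}$. Apart from the logarithmic saving, we know of no earlier bound in terms of $s$ and $n$ that is better than this for a polynomial-time learner.

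Let

$$B(s,n)=\min_{j\in\{0,1,2,\dots\}}\ (2s)^{j+1}\,n^{1/2^j}.$$

Thus $B(s,n)$ is at most $4s^2\sqrt n$, at most $8s^3n^{1/4}$, and, for $n\geq2$, at most $2(2s)^{\lceil\log\log n\rceil+1}$. We prove the following.

- The UA can be inferred in polynomial time from $\min\{d,\rho+1,B(s,n)\}$ EQs and $O(|\Sigma|n^2+n\log m)$ MQs. Every hypothesis is a UA with at most $n$ states (Theorem 11).
- Over a fixed alphabet, the bound on EQs can be divided by its own logarithm, still in polynomial time (Theorem 13).
- For $(\log n)^{50}\le s\le 2^{(\log n)^{1/4}}$ and a suitable alphabet of at most $n$ letters, every learner that asks at most $n^{\log n}$ MQs needs $s^{\Omega(\log\log n)}$ EQs (Theorem 20).

So $n^{o(1)}$ EQs suffice whenever $s=n^{o(1)}$, and $2^{O((\log\log n)^2)}$ suffice when $s$ is polylogarithmic in $n$. Counterexamples are processed by the binary search of Rivest and Schapire. The gain comes from a new analysis, which shows that a long run of counterexamples against a small NFA forces the UA to be very large.

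## 2. Preliminaries

We identify a language with its characteristic function, so $L(w)=1$ means $w\in L$. The prefix of length $k$ of a word $w$ is written $w|_k$.

### 2.1. Finite-State Automata

An NFA has at least one state and may have several initial states. The *past* $\mathcal P_q$ of a state $q$ consists of the words that lead from an initial state to $q$. Its *future* $\mathcal F_q$ consists of those that lead from $q$ to an accepting state. If the NFA accepts $L$, then

$$uv\in L\iff u\in\mathcal P_q\text{ and }v\in\mathcal F_q\text{ for some state }q. \tag{1}$$

The *residuals* of $L$ are the $d$ languages $u^{-1}L=\{v\mid uv\in L\}$. The *Hankel matrix* of $L$ is $(L(uv))_{u,v\in\Sigma^*}$. Its rank $\rho$ may be taken over any field.

### 2.2. Factors and Universal Automata

A *factor* of $L$ is a pair $\langle X,Y\rangle$ of languages that is maximal, under componentwise inclusion, subject to $XY\subseteq L$. We include factors with an empty component, of which there are at most two. The factors are the states of the UA $\mathcal U_L$. The state $\langle X,Y\rangle$ is initial if $\varepsilon\in X$, is accepting if $\varepsilon\in Y$, and has an $a$-transition to $\langle X',Y'\rangle$ if $XaY'\subseteq L$. This automaton accepts $L$ (Lombardy and Sakarovitch, 2008).

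For $X\subseteq\Sigma^*$, let $X^\triangleright=\{y\mid Xy\subseteq L\}=\bigcap_{x\in X}x^{-1}L$.

**Lemma 1** *There are exactly $n$ sets of the form $X^\triangleright$. The Hankel matrix has at most $n$ distinct rows and at most $n$ distinct columns.*

**Proof** A factor $\langle X,Y\rangle$ satisfies $Y=X^\triangleright$ and $X=\{x\mid xY\subseteq L\}$, so it is determined by $Y$. Conversely, if $Y=Z^\triangleright$, then $\langle\{x\mid xY\subseteq L\},Y\rangle$ is a factor. The rows of the Hankel matrix are the sets $\{u\}^\triangleright$, and columns are treated symmetrically. ∎

**Remark 2** Theorem 1 in the preprint of Björklund et al. asserts that a UA can be exponentially smaller than the minimal DFA. Lemma 1 shows that this is impossible. Their example $\{a,b\}^*a\{a,b\}^k$ has an NFA with $k+2$ states, but it has $2^{k+1}$ residuals and hence at least that many factors. We do not rely on any result of that paper.

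### 2.3. Observation Tables

An *observation table* is given by finite sets $S,E\subseteq\Sigma^*$ that both contain $\varepsilon$, together with the values of $L$ on $SE\cup S\Sigma E$. We do not require closure under prefixes or suffixes. For words $u$ and $v$, let

$$\mathit{row}(u)=(L(ue))_{e\in E},\qquad \mathit{col}(v)=(L(xv))_{x\in S}.$$

## 3. Semi-ladders and factors

This section contains the combinatorial part of the upper bound. It concerns the Hankel matrix only.

**Definition 3** *A* separating sequence *for $L$ is a sequence of triples of words $(u_i,u_i',v_i)$ such that*

$$L(u_iv_i)\ne L(u_i'v_i)\quad\text{and}\quad L(u_iv_j)=L(u_i'v_j)\ \text{ for all } j<i.$$

*A* semi-ladder *is a sequence of pairs of words $(x_i,y_i)$ such that*

$$x_iy_i\notin L\quad\text{and}\quad x_iy_j\in L\ \text{ for all } j<i.$$

*We write $D$ and $h$ for the greatest lengths of a separating sequence and of a semi-ladder.*

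The first notion is a form of the eluder dimension of Russo and Van Roy (2013). The second is taken from Fabiański et al. (2018), who use it to bound the number of rounds of graph algorithms. Both properties pass to subsequences.

**Lemma 4** $D\le\min\{d-1,\ \rho,\ sh\}$.

**Proof** Take a separating sequence of length $D$. Each $v_i$ properly refines the partition of the residuals induced by $v_1,\dots,v_{i-1}$, so $D\le d-1$. The matrix $(L(u_iv_j)-L(u_i'v_j))_{i,j}$ is triangular with diagonal entries $\pm1$, so $D\le\rho$.

For the last bound, exchange $u_i$ and $u_i'$ where necessary so that $u_iv_i\in L$ and $u_i'v_i\notin L$. By (1), an $s$-state NFA for $L$ has a state $q_i$ with $u_i\in\mathcal P_{q_i}$ and $v_i\in\mathcal F_{q_i}$. If $j<i$ and $q_j=q_i$, then $u_iv_j\in L$, and therefore $u_i'v_j\in L$. So the pairs $(u_i',v_i)$ that belong to any one state form a semi-ladder. ∎

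Call two sets $I,J$ of indices of a semi-ladder *linked* if $x_iy_j\in L$ and $x_jy_i\in L$ for all $i\in I$ and $j\in J$. Linked sets are necessarily disjoint.

**Lemma 5** *For $g\geq1$, every semi-ladder of length at least $2sg+1$ has two linked sets of $g$ indices each.*

**Proof** The words $x_{i+1}y_i$ with $1\le i\le 2sg$ are in $L$. By (1) and the pigeonhole principle, there are a state $q$ and indices $i_1<\dots<i_{2g}$ with $x_{i_k+1}\in\mathcal P_q$ and $y_{i_k}\in\mathcal F_q$ for all $k$. Let

$$I=\{i_1+1,\dots,i_g+1\},\qquad J=\{i_{g+1},\dots,i_{2g}\}.$$

For $i\in I$ and $j\in J$, the state $q$ gives $x_iy_j\in L$. In particular $i\ne j$. As $i\le j$ by construction, we have $i<j$, and so $x_jy_i\in L$ as well. ∎

**Theorem 6** *For every integer $j\ge0$, we have $h+1\le 2(2s)^jn^{1/2^j}$. Consequently, $D+1\le B(s,n)$.*

**Proof** Let $G=\lfloor (h+1)/(2s)^j\rfloor$. We claim that $G^{2^j}\le n$, and may assume $G\ge2$.

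There is a semi-ladder of length $(2s)^jG-1$. Since

$$(2s)^{k+1}G-1\ \ge\ 2s\big((2s)^kG-1\big)+1,$$

we can apply Lemma 5 to it, then to both resulting subsequences, and so on for $j$ rounds. This yields $2^j$ pairwise linked sets $I_1,\dots,I_{2^j}$ of size $G-1$.

Choose a final segment $C_k$ of each $I_k$, possibly empty. Let $C=\bigcup_kC_k$ and $X=\{x_i\mid i\in C\}$, and consider an index $l\in I_k$.

- If $l\in C$, then $y_l\notin X^\triangleright$, because $x_ly_l\notin L$.
- If $l\notin C$, then every $i\in C$ either lies in $I_k$ and exceeds $l$, or lies in a set linked to $I_k$. In both cases $x_iy_l\in L$, so $y_l\in X^\triangleright$.

Hence $X^\triangleright$ determines $C$. There are $G^{2^j}$ choices of $C$, and the claim follows from Lemma 1.

We conclude that $h+1<(2s)^j(G+1)\le2(2s)^jn^{1/2^j}$. Lemma 4 now gives $D+1\le s(h+1)\le B(s,n)$. ∎

## 4. Properties of hypotheses

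We cannot simply run a DFA learner and convert its conjectures, since the UA of a conjecture may be exponentially larger than the conjecture itself. We avoid this by closing the table on both sides.

**Definition 7** *A table is* biclosed *if for all $x\in S$, $a\in\Sigma$ and $e\in E$, there are words $x\circ a\in S$ and $a\bullet e\in E$ with*

$$\mathit{row}(x\circ a)=\mathit{row}(xa),\qquad \mathit{col}(a\bullet e)=\mathit{col}(ae).$$

Fix such words. Extend the two operations by $x\circ\varepsilon=x$, $x\circ(ua)=(x\circ u)\circ a$, $\varepsilon\bullet e=e$ and $(av)\bullet e=a\bullet(v\bullet e)$. Let $\alpha(u)=\varepsilon\circ u\in S$ and $\omega(v)=v\bullet\varepsilon\in E$. The *language of the table* is

$$H=\{w\mid\alpha(w)\in L\}.$$

**Lemma 8** *For all words $u$ and $v$, we have $H(uv)=L(\alpha(u)\,\omega(v))$.*

**Proof** For $x\in S$, $a\in\Sigma$ and $e\in E$, Definition 7 gives

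$$L((x\circ a)e)=L(xae)=L(x(a\bullet e)).$$

Start from $H(uv)=L(\alpha(uv)\,\omega(\varepsilon))$ and apply this identity once for each letter of $v$, from right to left. ∎

**Theorem 9** *The automaton $\mathcal U_H$ has at most $n$ states. It can be computed from a biclosed table in time polynomial in $n$ and the size of the table.*

**Proof** The sets $S'=\alpha(\Sigma^*)$ and $E'=\omega(\Sigma^*)$ can be found by graph search. By Lemma 8, every $X\subseteq\Sigma^*$ satisfies

$$\{v\mid Xv\subseteq H\}=\omega^{-1}\big(\alpha(X)^\triangleright\cap E'\big),$$

where $\triangleright$ refers to $L$. So the factors of $H$ correspond bijectively to the sets $Y=Z^\triangleright\cap E'$ with $Z\subseteq S'$. By Lemma 1, there are at most $n$ of these. To list them, start with $E'$ and, for each $x\in S'$ in turn, add the intersections of $x^{-1}L$ with the sets found so far, discarding duplicates.

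Let $Z_Y=\{x\in S'\mid xY\subseteq L\}$. The factor belonging to $Y$ is $\langle\alpha^{-1}(Z_Y),\omega^{-1}(Y)\rangle$. It is initial if and only if $\varepsilon\in Z_Y$, and accepting if and only if $\varepsilon\in Y$. Since $H(uav)=L(\alpha(u)\,a\,\omega(v))$, it has an $a$-transition to the factor belonging to $Y'$ if and only if $Z_YaY'\subseteq L$. All of this can be read off the table. ∎

## 5. Inference algorithm

The learner is given only $\Sigma$. It fills in its table by MQs and stores the answers.

**Initialization** Let $S=E=\{\varepsilon\}$.

**Loop** Repeat the following steps.

1. If some $xa\in S\Sigma$ has a row that no member of $S$ has, add it to $S$. If some $ae\in\Sigma E$ has a column that no member of $E$ has, add it to $E$. Continue, one word at a time, until the table is biclosed.
2. Submit $\mathcal U_H$, and stop if the teacher accepts it.
3. Given a counterexample $w=a_1\cdots a_k$, let $f(i)=L(\alpha(a_1\cdots a_i)\,a_{i+1}\cdots a_k)$. Then $f(0)=L(w)\ne H(w)=f(k)$. By binary search, find $i$ with $f(i-1)\ne f(i)$, and add $v=a_{i+1}\cdots a_k$ to $E$.

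**Lemma 10** *The words added in Step 3 are the third components of a separating sequence. At all times, $|S|\le n$ and $|E|\le2n$.*

**Proof** In Step 3, let $x=\alpha(a_1\cdots a_{i-1})$. The inequality $f(i-1)\ne f(i)$ says that $L(xa_iv)\ne L((x\circ a_i)v)$. Before $v$ is added, $xa_i$ and $x\circ a_i$ have the same row, and $E$ contains all earlier third components. So $(xa_i,\,x\circ a_i,\,v)$ extends the sequence.

The members of $S$ have pairwise distinct rows, so $|S|\le n$ by Lemma 1. Likewise, $\varepsilon$ and the words added to $E$ in Step 1 index pairwise distinct columns of the Hankel matrix. There are thus at most $n$ of them, and Step 3 adds at most $D<n$ more. ∎

**Theorem 11** *The learner infers $\mathcal U_L$ in time polynomial in $n$, $|\Sigma|$ and $m$. All its hypotheses are universal automata with at most $n$ states. It asks $O(|\Sigma|n^2+n\log m)$ membership queries and at most*

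$$\min\{d,\ \rho+1,\ sh+1,\ B(s,n)\}$$

*equivalence queries. For $n\ge2$, this is at most $\min\{n,\ 2(2s)^{\lceil\log\log n\rceil+1}\}$.*

**Proof** By Lemma 10, Step 1 always terminates and at most $D$ counterexamples are received. So one of the first $D+1$ hypotheses is accepted. Then $H=L$, and the hypothesis is $\mathcal U_L$. Lemma 4 and Theorem 6 give the bounds on $D+1$.

The table needs at most $2(|\Sigma|+1)n^2$ MQs, and each binary search needs at most $\lceil\log m\rceil$. The words in the table have length $O(n+m)$. The remaining assertions follow from Theorem 9. ∎

We can save a further logarithmic factor by testing short words before each EQ. For DFA, this trade of MQs for EQs is due to Balcázar et al. (1994). We have to show that it is compatible with our measure of progress.

A *defect* of a biclosed table is a triple $(x,z,e)\in S\times\Sigma^*\times E$ with $L(xze)\ne L((x\circ z)e)$. Necessarily $|z|\ge2$. A counterexample $w$ gives the defect $(\varepsilon,w,\varepsilon)$.

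A defect $(x,z,e)$ is *reduced* if there is no defect $(x',z',e')$ in which $z'$ arises from $z$ by deleting a non-empty infix. From any defect, we obtain a reduced one in polynomial time by trying all such triples and iterating.

**Lemma 12** *Let $(x,a_1\cdots a_k,e)$ be a reduced defect, and let*

$$u_i=xa_1\cdots a_i,\qquad u_i'=x\circ(a_1\cdots a_i),\qquad v_i=a_{i+1}\cdots a_ke.$$

*The triples $(u_i,u_i',v_i)$ for $i=k-1,\dots,1$, in this order, extend every separating sequence whose third components lie in $E$.*

**Proof** Let $1\le i<k$. No triple $(x,a_1\cdots a_i,e')$ is a defect, so $\mathit{row}(u_i)=\mathit{row}(u_i')$. The triple $(u_i',a_{i+1}\cdots a_k,e)$ is not a defect either, so

$$L(u_i'v_i)=L\big((x\circ(a_1\cdots a_k))e\big)\ne L(u_iv_i).$$

Finally, let $i<j<k$ and $z'=a_1\cdots a_ia_{j+1}\cdots a_k$. Neither $(x,z',e)$ nor $(u_i',a_{j+1}\cdots a_k,e)$ is a defect. Hence $L(u_iv_j)$ and $L(u_i'v_j)$ both equal $L((x\circ z')e)$. ∎

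**Theorem 13** *Let $c=\max\{2,|\Sigma|\}$. There is a polynomial-time learner whose hypotheses are universal automata with at most $n$ states and whose number $N$ of counterexamples satisfies $N!\le c^D$. Over a fixed alphabet, it asks $O(M/\log M)$ equivalence queries, where $M=1+\min\{d,\rho+1,B(s,n)\}$.*

**Proof** To *process* a defect, reduce it, add the words $v_i$ of Lemma 12 to $E$, and perform Step 1. Before its $i$th EQ, the learner searches exhaustively for defects with $|z|\le k_i=1+\lfloor\log_ci\rfloor$ and processes them until none is left. It then submits $\mathcal U_H$ and processes the counterexample as a defect.

Each processed defect lengthens the separating sequence. So at most $D$ defects are processed, and the size bounds of Lemma 10 remain valid. Only $O(c^{k_i})=O(cn)$ words $z$ occur in a search. Therefore the running time is polynomial.

The reduced defect obtained from the $i$th counterexample has $|z|>k_i$. It thus contributes at least $k_i\ge\log_ci$ triples. Summing over $i$ gives $\log_cN!\le D$, and the last assertion follows from $D<M$. ∎

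## 6. A lower bound

We now show that the exponent $\log\log n$ is necessary. As in Angluin (1981) and Balcázar et al. (1994), the targets contain secret words that MQs are unlikely to find. The difficulty is to hide many more secrets than the NFA has states while keeping the UA small. We arrange the secrets in a tree so that they can only be discovered one after another.

Fix integers $r\ge1$ and $\beta\ge8r$, and let $q=2^\beta$ and $R=r\beta$. Note that $R\le q-2$. Bit strings of equal length are compared lexicographically.

### 6.1. A Substitute for the Lexicographic Order

A small NFA cannot compare two $R$-bit strings. We therefore replace the order by a subrelation whose failure is cheap to certify.

A *node* is a non-empty bit string of length at most $R$. A *junction* is a bit string of length $0,\beta,\dots$, or $(r-1)\beta$. Every node $u$ is uniquely the concatenation of a junction, its *owner*, and a string of length between $1$ and $\beta$, its *offset*. A junction owns fewer than $2q$ nodes. A string $x$ with $|x|\ge|u|$ that extends the owner of $u$ is *above* $u$ if $x|_{|u|}\ge u$, and *below* $u$ otherwise. All other strings are neither above nor below $u$.

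Colour the nodes with $q^7$ colours. The *type* of a node consists of its length, its offset and its colour. We call this length the *level* of the type. There are at most $r\cdot2q\cdot q^7\le q^9$ types.

Let $x,y$ be bit strings of the same length, at most $R$. A type is a *witness against* $(x,y)$ if $x$ is above some node of that type and $y$ is below some node of that type. We write $x\preceq y$ if there is no such witness. This relation need not be transitive.

**Lemma 14** *The relation $\preceq$ is reflexive. If $x\preceq y$, then $x\le y$, and $x|_k\preceq y|_k$ for all $k\le|x|$.*

**Proof** Suppose that $x$ is above $u$ and below $u'$, and that these nodes have the same type. Their owners are prefixes of $x$ of equal length, and their offsets agree. So $u=u'$, which is impossible.

If $x>y$, let $u$ be the shortest prefix of $x$ that is not a prefix of $y$. Then $x$ is above $u$ and $y$ is below $u$, so $x\not\preceq y$.

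Finally, the witnesses against $(x|_k,y|_k)$ are exactly the witnesses against $(x,y)$ of level at most $k$. ∎

We use the following lemma of Hansel (1964). *If the edges of the complete graph on $T$ vertices are covered by complete bipartite graphs, then the numbers of vertices of these graphs sum to at least $T\log T$.*

**Lemma 15** *There is a colouring with the following property. If $x_1,\dots,x_T,y_1,\dots,y_T$ have a common length, and $x_i\preceq y_j$ holds exactly when $i=j$, then $T\le64^r$.*

**Proof** *Choice of the colouring.* A *tree* is a set of junctions that contains all junctions that are prefixes of its members. Its *excess* is the number of nodes owned by its members, minus the number of colours on these nodes.

Colour the nodes independently and uniformly at random. There are at most $(kq)^k$ trees with $k$ members, since the members can be listed so that each one after the first extends an earlier one by $\beta$ bits. If a given such tree has excess at least $k$, then, in a fixed order of its nodes, some $k$ nodes repeat an earlier colour. This has probability at most $(2kq)^k(2kq/q^7)^k$. Since

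$$\sum_{k=1}^{q}\big(4k^3q^3/q^7\big)^k\le\sum_{k\ge1}(4/q)^k<1,$$

we can fix a colouring in which every tree with $k\le q$ members has excess at most $k$.

*Weights.* Suppose that strings as in the statement exist with $T=64^r+1$. The $x_i$ are pairwise distinct, and so are the $y_i$. Give a junction $\nu$ the weight

$$|\{i\mid x_i\text{ extends }\nu\}|+|\{i\mid y_i\text{ extends }\nu\}|.$$

These weights sum to at most $2rT\le256^r\le q$. Give each node the weight of its owner, and disregard nodes of weight zero. In every type that remains, call one node of greatest weight *heavy* and the others *light*.

For $\theta\ge1$, the junctions of weight at least $\theta$ form a tree $N_\theta$ with at most $q$ members. Every type that occurs among its nodes has its heavy node there. So the number of light nodes of weight at least $\theta$ is at most the excess of $N_\theta$, and hence at most $|N_\theta|$. Summing over the integers $\theta\geq1$, we find that the light nodes have total weight at most $2rT$.

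*Choice of witnesses.* We claim that any two distinct indices can be named $i,j$ so that there are distinct nodes $u,u'$ of one type with

$$\begin{aligned}&x_i\text{ above }u,&&x_j\text{ not extending the owner of }u,\\&y_j\text{ below }u',&&y_i\text{ not extending the owner of }u'.\end{aligned}\tag{2}$$

Let $a$ be the length of the longest common prefix of the two $x$-strings, and $b$ that of the two $y$-strings. If $a\ge b$, name the indices so that $x_i<x_j$. Otherwise name them so that $y_i<y_j$. In both cases $x_i<y_j$, because $x_i\le y_i$ and $x_j\le y_j$ by Lemma 14.

Since $x_i\not\preceq y_j$, there are nodes $u,u'$ of one type with $x_i$ above $u$ and $y_j$ below $u'$. They are distinct, since otherwise $x_i>y_j$. Their owners have a common length $l$.

- Let $a\ge b$. If $l\le a$, then $x_j$ is also above $u$, contrary to $x_j\preceq y_j$.
- Let $a<b$. If $l\le b$, then $y_i$ is also below $u'$, contrary to $x_i\preceq y_i$.

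Hence $l>\max\{a,b\}$, which proves (2).

*Covering.* Form the following complete bipartite graphs on $\{1,\dots,T\}$.

1. For each type, join the indices $i$ with $x_i$ above a light node of that type to the indices $j$ with $y_j$ below a light node of that type. The sides are disjoint because $x_i\preceq y_i$.
2. For each junction $\nu$, let $A_\nu$ be the set of light nodes for which the heavy node of the same type is owned by $\nu$. Join the indices $i$ such that $x_i$ extends $\nu$ to the indices $j$ such that $x_j$ does not extend $\nu$ and $y_j$ is below a node of $A_\nu$.
3. For each junction $\nu$, join the indices $j$ such that $y_j$ extends $\nu$ to the indices $i$ such that $y_i$ does not extend $\nu$ and $x_i$ is above a node of $A_\nu$.

At most one of the nodes $u,u'$ in (2) is heavy. So the pair $\{i,j\}$ is covered by a graph of the first kind if both are light, of the second kind if $u$ is heavy, and of the third kind if $u'$ is heavy.

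The sizes of the graphs of the first kind sum to at most the total weight of the light nodes. For the other two kinds together, the first-named sides contribute at most the total weight of the junctions, and the second-named sides at most that of the light nodes. Hansel's lemma gives $T\log T\le6rT$, which contradicts $T>64^r$. ∎

We fix such a colouring from now on.

### 6.2. The Target Languages

Let $\Sigma=\{0,1\}^R\times\{0,1\}$, so that a letter consists of a *label* and a *bit*. We consider words

$$w=(\lambda_1,c_1)\cdots(\lambda_\ell,c_\ell)\qquad\text{of length }\ell=2Rq.$$

The positions are divided into $2R$ consecutive *zones* of length $q$, whose *depths* are $1,2,\dots,R,R,\dots,2,1$. A position has the depth of its zone. If position $p$ has depth $z$, its *node* is $\lambda_p|_z$.

The word is *uniform* if, within each zone of depth $z$, all labels have the same $z$th bit. It has a *$y$-valley at $p$* if

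$$\lambda_{k+1}|_y\preceq\lambda_k|_y\ \text{ for }1\le k<p,\qquad\lambda_k|_y\preceq\lambda_{k+1}|_y\ \text{ for }p\le k<\ell.\tag{3}$$

A position $p$ of depth $z$ is *exposed* if there is a $(z-1)$-valley at $p$.

**Definition 16** *A* key *$\kappa$ assigns a* secret *$\kappa_g\in\{0,1\}^q$ to every node $g$. A position $p$ with node $g$ that is the $o$th of its zone is* wrong *if $c_p$ differs from the $o$th bit of $\kappa_g$. The language $L_\kappa$ consists of all words of length $\ell$, except for the uniform words that have an exposed wrong position.*

**Lemma 17** *$L_\kappa$ is accepted by an NFA with at most $q^{23}$ states.*

**Proof** The non-uniform words of length $\ell$ are accepted with $4(\ell+1)$ states, by guessing two positions that violate uniformity. It remains to accept the words of length $\ell$ in which no wrong position is exposed.

A position $p$ of depth $z$ is not exposed if and only if there is a witness of level at most $z-1$ either against $(\lambda_{k+1},\lambda_k)$ for some $k<p$, or against $(\lambda_k,\lambda_{k+1})$ for some $k\ge p$. Call these *left* and *right* witnesses.

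For each $k$, the NFA guesses at most one witness of each kind. It checks one half of each guess on letter $k$, remembers the types, and checks the other half on letter $k+1$. It also stores its position and two numbers $a,b$, both initially $\infty$.

- The number $a$ is the least level of a left witness verified so far.
- The number $b$ records the obligation to find a right witness of level at most $b$. It is reset to $\infty$ when such a witness has been verified.

After these updates, if the current position is wrong, has depth $z$, and $a>z-1$, then $b$ is replaced by $\min\{b,z-1\}$. The NFA accepts if $b=\infty$ after exactly $\ell$ letters.

An accepting run provides a witness for every wrong position. Conversely, if no wrong position is exposed, then always guessing witnesses of least level gives an accepting run. The total number of states is at most

$$(\ell+1)\big(4+(q^9+1)^2(R+1)^2\big)\le2q^2\cdot2q^{20}\le q^{23}.\qquad∎$$

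**Lemma 18** *$L_\kappa$ has at most $2^{17R^2\cdot64^r}$ factors.*

**Proof** By Lemma 1, we have to count the sets $X^\triangleright$. Apart from $\emptyset$ and $\Sigma^*$, they arise from non-empty sets $X\subseteq\Sigma^k$ with $0\le k\le\ell$. The cases $k=0$ and $k=\ell$ contribute at most one set each, so fix $0<k<\ell$.

The residual of a word $u\in\Sigma^k$ is determined by its last label, by whether it already violates uniformity, and by two bits for each depth $z$. The first bit says whether $\lambda_{i+1}|_{z-1}\preceq\lambda_i|_{z-1}$ for all $i<k$. The second says whether $u$ has a wrong position $p$ of depth $z$ that satisfies those conditions for a $(z-1)$-valley at $p$ which involve only letters of $u$. So there are at most $2^{3R+1}\le2^{4R}$ such residuals.

Let $X=\{u_1,\dots,u_t\}\subseteq\Sigma^k$ be inclusion-minimal with the given value of $X^\triangleright$. We claim that $t\le4R\cdot64^r$, and may assume $t\ge2$. By minimality, there are words $v_i\in\Sigma^{\ell-k}$ such that $u_jv_i\notin L_\kappa$ exactly when $i=j$. Each $u_iv_i$ is thus uniform and has an exposed wrong position $p_i$.

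Let $z_0$ be the depth of position $k$. Divide the indices into at most $4R$ classes according to the depth of $p_i$, to whether $p_i\le k$, and to the $z_0$th bit of the last label of $u_i$. Fix a class, and let $z$ be its depth. By the last criterion, $u_iv_j$ is uniform for all $i,j$ in the class. Let $x_i$ and $y_i$ be the prefixes of length $z-1$ of the last label of $u_i$ and the first label of $v_i$.

Suppose that the class has $p_i\le k$. In $u_iv_j$, position $p_i$ is still wrong. The conditions (3) for its exposure hold inside $u_i$, and they hold inside $v_j$ because $p_j\le k$ is exposed in $u_jv_j$. The only remaining condition is $x_i\preceq y_j$. It holds for $i=j$, and it must fail for $i\ne j$ because then $u_iv_j\in L_\kappa$.

If the class has $p_i>k$, the same argument applied to $u_jv_i$ shows that $y_i\preceq x_j$ exactly when $i=j$. In both cases, the class has at most $64^r$ members by Lemma 15. This proves the claim.

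Altogether, there are at most $4+(\ell-1)(2^{4R})^{4R\cdot64^r}$ factors. As $\ell+3\le2^{3R}$, the lemma follows. ∎

### 6.3. The Teacher

For $0\le i\le2^R$, call a node *open at stage $i$* if it is a prefix of one of the $i$ smallest labels, and *hidden* otherwise. If $g$ is hidden and $g'>g|_{|g'|}$, where $|g'|\le|g|$, then $g'$ is hidden too, since every label extending $g'$ exceeds every label extending $g$.

The next lemma shows that an MQ is of no use for testing part of a hidden secret, unless it spells out some hidden secret in full.

**Lemma 19** *Fix a stage. If a uniform word has an exposed position with a hidden node, then it has a zone whose positions are all exposed and all have the same hidden node.*

**Proof** Let $p$ be such a position, with depth $z$ and node $g$. Let $W_y$ be the interval formed by all zones of depth at least $y$. Choose the largest $y\in\{1,\dots,z\}$ such that $\lambda_k|_{y-1}$ is constant on $W_y$. The value $y=1$ always qualifies.

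By Lemma 14, there is a $(y-1)$-valley at $p$, and $p\in W_y$. Since $\preceq$ is reflexive, there is then a $(y-1)$-valley at every position of $W_y$. So all positions in the two zones of depth $y$ are exposed. By uniformity and the choice of $y$, each of these zones has a single node. If $y=z$, the zone of $p$ is as required.

If $y<z$, then $\lambda_k|_y$ is not constant on $W_{y+1}\subseteq W_y$. By Lemma 14, this sequence is non-increasing up to $p$ and non-decreasing from $p$ on. At one end of $W_y$, it therefore exceeds $\lambda_p|_y=g|_y$. That end lies in a zone of depth $y$, whose node is consequently hidden. ∎

**Theorem 20** *Let $n$ be sufficiently large, and let $(\log n)^{50}\le s\le2^{(\log n)^{1/4}}$. There is an alphabet of at most $n$ letters over which the following holds for every learner, even one that is randomized, computationally unbounded, and allowed arbitrary languages as hypotheses.*

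*There are a teacher and a target, with a UA of at most $n$ states and an NFA of at most $s$ states, such that with probability at least $1/2$, every hypothesis is refuted by a counterexample of length at most $s$ for as long as the learner has asked at most $n^{\log n}$ membership queries and at most $s^{(\log\log n)/600}$ equivalence queries.*

**Proof** Let $\beta=\lfloor(\log s)/23\rfloor$ and $r=\lfloor(\log\log n)/24\rfloor$. For large $n$, we have $r\ge1$, $\beta\ge8r$, $q\ge(\log n)^2+2$, and

$$17R^2\cdot64^r\le17(\log n)^{3/4}(\log\log n)^2\le\log n.$$

By Lemmas 17 and 18, every $L_\kappa$ has automata of the required sizes. Moreover, $|\Sigma|=2^{R+1}\le n$ and $\ell\le s$. Since $23\cdot24<600$, we also have $2^R\ge s^{(\log\log n)/600}$ for large $n$.

Choose the secrets independently and uniformly at random. We describe a strategy for answering queries, which is at stage $i$ after $i$ EQs. Let $i<2^R$.

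*Membership queries.* If the queried word has length $\ell$, is uniform, and has an exposed position with a hidden node, answer 'no'. This is correct unless the bits in the zone given by Lemma 19 spell the secret of that zone's node. For every other word, the true answer depends only on secrets of open nodes, and the strategy gives it.

*Equivalence queries.* Let $x$ be the $(i+1)$st label, which is a hidden node. For $\pi\in\{0,1\}^q$, let $w_\pi$ be the word in which all labels are $x$, the zones of each depth $z<R$ carry the bits $\kappa_{x|_z}$, and both zones of depth $R$ carry $\pi$. This word is uniform and all its positions are exposed. So $w_\pi\in L_\kappa$ if and only if $\pi=\kappa_x$.

If the hypothesis contains no $w_\pi$, return $w_{\kappa_x}$, which is a correct counterexample. Otherwise return $w_\pi$ for the least $\pi$ such that the hypothesis contains $w_\pi$. This is correct unless $\pi=\kappa_x$.

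By induction, all answers given before or during stage $i$, except for the counterexample that ends it, are determined by the learner's random choices and the secrets open at stage $i$. Hence an answer can only be incorrect if some hidden secret equals a string that was chosen independently of it. For each query, this has probability at most $2^{-q}$. The probability of an incorrect answer within the stated numbers of queries is therefore at most

$$(n^{\log n}+2^R)\,2^{-q}\le1/2.$$

By averaging, the same bound holds for some fixed key $\kappa$. The teacher for $L_\kappa$ follows the strategy while it is defined and correct, and gives arbitrary correct answers from then on. ∎

## 7. Discussion, Conclusions and Future Research

Consider learners that work over all alphabets with polynomially many MQs. In the range of Theorem 20, the optimal number of EQs for such learners is $s^{\Theta(\log\log n)}$. In particular, no bound polynomial in $s$ and $\log n$ is possible.

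### 7.1. Comparison With Other MAT Learners

Section 3 applies to every learner whose counterexamples produce a separating sequence. This includes the DFA learner of Rivest and Schapire (1993), which therefore also asks at most $B(s,n)$ EQs. Closing the table on both sides is needed only to obtain small universal automata as hypotheses. Related learners with semilattices as state spaces appear in Urbat and Schröder (2020). The bound of Bollig et al. (2009) for residual automata is $O(d^2)$.

Theorem 11 can be superpolynomially better than both $d$ and $\rho$. Let $N=4^k$, let the letters be the subsets of $\{1,\dots,N\}$ of size at most $k$, and let $L$ consist of the two-letter words whose letters intersect. Then $s\le N+2$.

In a semi-ladder of length at least four, all pairs but the first and the last consist of single letters. The skew Bollobás theorem (Frankl, 1982) states that a sequence of pairs of sets of size at most $k$, with $x_i\cap y_i=\emptyset$ and $x_i\cap y_j\ne\emptyset$ for $j<i$, has length at most $\binom{2k}{k}$. So $h\le N+2$, and our learner asks $O(N^2)$ EQs.

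On the other hand, the disjointness matrix of the letters has entries $\sum_{z\subseteq x\cap y}(-1)^{|z|}$. It is thus a product of triangular matrices with diagonal entries $\pm1$. Hence $d\ge\rho\ge|\Sigma|-1=N^{\Omega(\log N)}$ over every field.

### 7.2. Related Combinatorial Arguments

Rectangle covers and triangular submatrices were combined by Lovász and Saks (1993) to bound communication complexity. The product $sh$ in Lemma 4 resembles the product of DNF and CNF size in Bshouty (1995). Fabiański et al. (2018) bound semi-ladders in terms of ladders and co-matchings by Ramsey's theorem. In Theorem 6, the NFA lets us replace Ramsey's theorem by repeated splitting into linked sets, a scheme familiar from work on the Erdős–Hajnal property (Alon et al., 2005).

### 7.3. Fixed Alphabets

Theorem 20 needs a growing alphabet, and so does any such result about computationally unbounded learners. Given $s$, the halving algorithm (Littlestone, 1988) identifies the target with $O(|\Sigma|s^2)$ EQs, by voting over exponentially many automata. We leave open whether, over a fixed alphabet, a learner running in time polynomial in $n$ and $m$ can manage with a number of EQs polynomial in $s$ and $\log n$.

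## References

N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory, Series A*, 111:310–326, 2005.

D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12:337–358, 1994.

A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.

L. Bisht, N. H. Bshouty, and H. Mazzawi. On optimal learning algorithms for multiplicity automata. In *Learning Theory, COLT*, volume 4005 of *LNCS*. Springer, 2006.

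J. Björklund, H. Fernau, and A. Kasprzik. Polynomial inference of universal automata from membership and equivalence queries. *Information and Computation*, 246:3–19, 2016. Statements and their numbers are quoted from the 30-page preprint of the same title.

B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, pages 1004–1009, 2009.

N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123:146–153, 1995.

G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. arXiv:1811.06799, 2018.

P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127, 1982.

G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *Comptes Rendus de l'Académie des Sciences, Paris*, 258:6037–6040, 1964.

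N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

S. Lombardy and J. Sakarovitch. The universal automaton. In *Logic and Automata: History and Perspectives*, pages 457–504. Amsterdam University Press, 2008.

L. Lovász and M. Saks. Communication complexity and combinatorial lattice theory. *Journal of Computer and System Sciences*, 47:322–349, 1993.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*, 2013.

H. Urbat and L. Schröder. Automata learning: An algebraic approach. In *Logic in Computer Science, LICS*, 2020.
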